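# Exact Asymptotics of Covariance Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance selection by $\ell_1$-penalized Gaussian likelihood, known as the graphical lasso, is often applied when the sample size $N$ is comparable to the dimension $d$. Its known guarantees are order bounds that require a very sparse graph. In this paper, we determine the limit of the estimator when $N/d$ converges and the true precision matrix is supported on a random graph of constant density. The fraction of selected edges, the true and false positive rates, the distribution of the entries, the spectrum, and the Kullback–Leibler loss per variable all converge. Their limits are given by one convex program, which couples a scalar denoising problem to a problem in free probability. We deduce that for small $N/d$ the average degree of the selected graph saturates at $(3+o(1))N$. The proof rests on a calculus for random matrices built by alternating spectral and entrywise operations.

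## 1 INTRODUCTION

Covariance selection (Dempster, 1972) estimates a covariance matrix through a sparse inverse. Its standard convex form is the graphical lasso (Banerjee et al., 2008; Friedman et al., 2008). Xia et al. (2025) developed NetGGM to compute this estimator when the samples are spread over a network with no central node. All agents aim at the centralized solution, so the accuracy available to the network is that of the graphical lasso itself.

This accuracy is not understood in the regime where they test the method. One of their experiments draws each edge independently with probability $0.05$ and takes $N/d\in\{1/2,2\}$. When such a model is scaled up, the bound $O((d+|E|)\log d/N)$ on the squared Frobenius error (Rothman et al., 2008) exceeds the squared norm of the target. Yet the reported errors are moderate and vary little between trials, which suggests a deterministic limit. Even the size of the selected graph is unclear. By analogy with the lasso (Zou and Hastie, 2005), Xia et al. remark that at most $N$ edges can be selected when $d>N$.

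For the lasso, such questions have exact answers (Donoho et al., 2009; Bayati and Montanari, 2012). Those answers rely on a random linear map between the unknown and the loss, and the graphical lasso has no such map. Its likelihood acts on the eigenvalues of the unknown matrix, while its penalty acts on the entries of the same matrix. Our contributions are as follows.

- We characterize the graphical lasso for every limit $N/d\to\delta>0$ and every penalty $\lambda/\sqrt d$ with fixed $\lambda>0$. To our knowledge, this is its first exact asymptotic description in the proportional regime.
- We show that the selected graph is obtained by thresholding a Gaussian observation of the true precision matrix. This observation can be computed from the data.
- We show that for small $\delta$ the number of selected edges saturates at $(3/2+o(1))Nd$.
- We extend the characterization to the elastic net.

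## 2 RELATED WORK

**Theory of the graphical lasso.** Rothman et al. (2008) and Ravikumar et al. (2011) give error rates and conditions for support recovery, and Janková and van de Geer (2015) construct a debiased estimator. These results need degrees much smaller than $N$. Bernstein and Outlaw (2023) study by simulation whether the selected graph is too large for maximum likelihood estimation from $N$ samples.

**Exact asymptotics.** Penalized regression has been analyzed by message passing (Bayati and Montanari, 2012) and by Gaussian comparison (Thrampoulidis et al., 2018). We follow the former in building an approximate solution and then using convexity. Our construction subtracts linear terms in the manner of orthogonal and vector approximate message passing (Ma and Ping, 2017; Rangan et al., 2019; Gerbelot et al., 2020). Their analyses require a rotationally invariant design. Exact results for covariance estimation mainly concern rotation-equivariant estimators (Ledoit and Péché, 2011).

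**Random matrices indexed by graphs.** Our diagrams are the graph matrices of Ahn et al. (2016), which are related to the traffics of Male (2020). Jones and Pesenti (2024) showed that tree diagrams describe iterations on vectors. We use their approach for iterations on matrices, where series–parallel diagrams replace trees. Cheng and Singer (2013) and Speicher and Wendel (2024) showed that one entrywise nonlinearity produces a semicircular component. We need this effect under arbitrarily many alternations with spectral maps.

## 3 PROBLEM FORMULATION

### 3.1 Data Model

**Assumption 1.** *The true precision matrix is $\Theta^\star=I+aA/\sqrt d$, with $0\le a<1/2$ fixed. The matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent copies of a bounded symmetric random variable $\xi$ with $\mathbb E\xi^2=1$.*

**Assumption 2.** *Given $A$, the $N$ samples are independent with law $\mathcal N(0,(\Theta^\star)^{-1})$, and $N/d\to\delta\in(0,\infty)$.*

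The true graph has density $\mathbb P(\xi\ne0)$ if $a>0$ and is empty if $a=0$. Since $\|A\|/\sqrt d\to2$, the matrix $\Theta^\star$ is positive definite with probability tending to one. Otherwise the data may be defined arbitrarily. A three-valued $\xi$ gives the random model of Xia et al. (2025), except that we hold the condition number fixed as $d$ grows.

### 3.2 The Optimization Problem

Let $S$ be the sample covariance matrix, and fix $\lambda>0$. The estimator $\hat\Theta$ is the minimizer over $\Theta\succ0$ of

$$U(\Theta)=-\log\det\Theta+\langle S,\Theta\rangle+\frac{\lambda}{\sqrt d}\|\Theta\|_1. \tag{1}$$

It is characterized by

$$\hat\Gamma:=\hat\Theta^{-1}-S\in\frac{\lambda}{\sqrt d}\,\partial\|\hat\Theta\|_1. \tag{2}$$

Problem (1) depends only on the pooled samples. Our results therefore apply to the limit of any exact decentralized solver, whatever the network.

## 4 THE LIMITING PROGRAM

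We describe the estimator twice, once through its entries and once as an operator.

**Entrywise description.** Let $z$ be a standard Gaussian variable independent of $\xi$. A typical off-diagonal entry of $\sqrt d\,\hat\Theta$ is represented by a square-integrable function $t$ of $(\xi,z)$. Let $\Pi t$ be its orthogonal projection onto $\operatorname{span}\{\xi,z\}$.

**Spectral description.** Let $w,x,v$ be freely independent operators with trace $\tau$. Here $x,v$ are standard semicircular, and $w$ has the Marchenko–Pastur law with mean $1$ and variance $1/\delta$. They are the joint limit of a white Wishart matrix and two Gaussian symmetric matrices, all independent. Set

$$\theta^\star=1+ax,\qquad s=(\theta^\star)^{-1/2}\,w\,(\theta^\star)^{-1/2}.$$

The matrix $\hat\Theta$ is represented by a positive operator $\theta\in L^2(\tau)$. Let $\Pi\theta$ be its orthogonal projection onto $\operatorname{span}\{1,x,v\}$.

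The two descriptions are joined by the convex program

$$\begin{aligned}\underset{\theta,\,t}{\text{minimize}}\quad&\tau(s\theta-\log\theta)+\lambda\,\mathbb E|t|\\ \text{subject to}\quad&\tau(\theta x)=\mathbb E[t\xi],\qquad \|\theta-\Pi\theta\|_2\le\mathbb E[tz],\qquad\|t-\Pi t\|_2\le\tau(\theta v).\end{aligned}\tag{3}$$

The inequalities express that the nonlinear part of each description acts as the noise of the other.

Write $\mathrm{ST}_c(y)=\operatorname{sign}(y)(|y|-c)_+$. Let $\varphi_b(h)=(h+\sqrt{h^2+4b})/(2b)$, which inverts $\theta\mapsto b\theta-\theta^{-1}$ on $(0,\infty)$.

**Lemma 1.** *Program (3) has a unique solution, at which both inequalities are tight. Put $\theta_0=\tau(\theta)$, $m=\mathbb E[t\xi]$, $p=\mathbb E[tz]$ and $u=\tau(\theta v)$. Then $p,u>0$, and there are unique $b,\kappa>0$ and $\nu\in\mathbb R$ such that*

$$t=\mathrm{ST}_{\lambda/\kappa}(y),\qquad y=\mu\xi+\sigma z,\qquad \mu=m-\nu/\kappa,\qquad\sigma=(1+b/\kappa)p, \tag{4}$$

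$$\theta=\varphi_b(\ell-s),\qquad \ell=b\theta_0+(bm+\nu)x+(b+\kappa)uv. \tag{5}$$

*If $\pi$ is the spectral law of $\theta$, then*

$$\chi:=\mathbb P(t\neq0)=\frac{\kappa}{b+\kappa}=\iint\frac{\pi(dr)\,\pi(dr')}{1+brr'}\in(0,1). \tag{6}$$

## 5 CONVERGENCE ANALYSIS

Let $\gamma=\kappa(y-t)$, and let $\operatorname{avg}$ denote the average over pairs $i<j$.

**Theorem 1.** *Under Assumptions 1 and 2, the following limits hold in probability.*

*(i) For every bounded continuous $\psi$,*

$$\operatorname{avg}\psi\big(A_{ij},\sqrt d\,\hat\Theta_{ij},\sqrt d\,\hat\Gamma_{ij},\mathbf 1\{\hat\Theta_{ij}\ne0\}\big)\to\mathbb E\,\psi\big(\xi,t,\gamma,\mathbf 1\{t\ne0\}\big).$$

*In particular, the selected graph has $(\chi+o(1))\binom d2$ edges.*

*(ii) The empirical spectral law of $\hat\Theta$ converges to $\pi$, and*

$$\frac2d\,\mathrm{KL}\big(\mathcal N(0,(\Theta^\star)^{-1})\,\big\|\,\mathcal N(0,\hat\Theta^{-1})\big)\to\tau\big((\theta^\star)^{-1}\theta\big)-1-\tau(\log\theta)+\tau(\log\theta^\star).$$

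*(iii) Let $\hat\Theta\wedge K$ be $\hat\Theta$ with its eigenvalues capped at a constant $K>\|\theta\|$. Then*

$$d^{-1}\|\hat\Theta\wedge K-\Theta^\star\|_F^2\to(\theta_0-1)^2+\mathbb E(t-a\xi)^2.$$

By (ii), the cap in (iii) affects only $o(d)$ eigenvalues. We have not proved that it can be removed for the pure $\ell_1$ penalty. Parts (i) and (ii) concern the unmodified estimator.

The proof first constructs random matrices that realize $(\theta,t)$ and satisfy (2) approximately. It then shows that $\hat\Theta$ is close to them. The second step needs care, because $U$ is neither smooth nor strongly convex.

**Selection and debiasing.** By (i), the off-diagonal entries of

$$\sqrt d\,\big(\hat\Theta+\kappa^{-1}(\hat\Theta^{-1}-S)\big)$$

have the limiting law of $\mu\xi+\sigma z$, jointly with those of $A$. An edge is selected exactly when its entry exceeds $\lambda/\kappa$ in absolute value. Whenever they are defined, the false and true positive rates thus tend to

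$$\mathbb P(\sigma|z|>\lambda/\kappa)\qquad\text{and}\qquad\mathbb P(|y|>\lambda/\kappa\mid\xi\ne0).$$

The coefficient $\kappa$ can be estimated without knowing $a$ or the law of $\xi$. Let $\hat\chi$ be the selected fraction of pairs, and let $\hat\theta_i$ be the eigenvalues of $\hat\Theta$. Define $\hat b$ and $\hat\kappa$ by

$$\hat\chi=\frac1{d^2}\sum_{i,j}\frac1{1+\hat b\,\hat\theta_i\hat\theta_j},\qquad\hat\kappa=\frac{\hat b\,\hat\chi}{1-\hat\chi}.$$

The integral in (6) is continuous and strictly decreasing in $b$, so Theorem 1 gives $\hat\kappa\to\kappa$ in probability.

**Saturation.** We next determine how many edges can be selected from few samples.

**Theorem 2.** *Fix $a$ and the law of $\xi$, and write $\chi=\chi(\delta,\lambda)$. As $\delta\to0$,*

$$\sup_{\lambda>0}\chi(\delta,\lambda)=(3+o(1))\,\delta,\qquad\liminf_{\lambda\to0}\chi(\delta,\lambda)=(3+o(1))\,\delta.$$

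The selected graph therefore reaches about $\frac32Nd$ edges, so the cap of $N$ edges suggested by the lasso does not hold. The estimator can have more nonzero parameters than the data set has entries.

## 6 OTHER REGULARIZERS

The elastic net adds $\frac\rho2\|\Theta\|_F^2$ to (1), with $\rho>0$ fixed. Now $\hat\Gamma=\hat\Theta^{-1}-\rho\hat\Theta-S$.

**Theorem 3.** *Add $\frac\rho2\tau(\theta^2)$ to the objective of (3). Lemma 1 holds with $\varphi_{b+\rho}$ in (5) and with the integrand $(1+\rho rr')/(1+(b+\rho)rr')$ in (6). Theorem 1 holds for the elastic net, and part (iii) needs no cap.*

## 7 CONCLUSIONS AND FUTURE WORK

We have determined the proportional limit of the graphical lasso on random graphs of constant density, together with its saturation level for small $N/d$. Removing the cap in Theorem 1(iii) remains open, as do rates of convergence. The proof uses sign symmetry, so sign constraints such as $\mathrm{MTP}_2$ would require a further argument.

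# Supplementary Materials

## A NOTATIONS

The operator, Frobenius, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable or of an operator. "W.h.p." means with probability tending to one, and $o(\cdot)$ is understood in probability for random quantities. Constants $c,C$ do not depend on $d$.

For a sequence $M=(M_d)$ of random matrices, put

$$[\![M]\!]^2=\limsup_{d\to\infty}d^{-1}\,\mathbb E\|M_d\|_F^2.$$

We write $M\simeq M'$ if $[\![M-M']\!]=0$. Modulo $\simeq$, the sequences of finite seminorm form a complete space, by a diagonal argument.

We use the Wigner, Marchenko–Pastur and Bai–Yin theorems (Bai and Silverstein, 2010), and the following standard facts.

**(F1)** If $f$ is $L$-Lipschitz, then $\|f(B)-f(B')\|_F\le L\|B-B'\|_F$ for symmetric $B,B'$. If $f$ is also increasing, then $\|f(B)-f(B')\|_F^2\le L\langle f(B)-f(B'),B-B'\rangle$. Both follow by expanding in the two spectral resolutions, and both hold in $L^2(\tau)$.

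**(F2)** In the semicircular system indexed by a real Hilbert space, the Wick words satisfy

$$e\,[e_1\cdots e_r]=[e\,e_1\cdots e_r]+\langle e,e_1\rangle[e_2\cdots e_r].$$

Nonempty words have trace zero. Orthonormal generators are free, and their words form an orthonormal basis of the $L^2$ space they generate (Voiculescu et al., 1992).

**(F3)** Let $v$ be standard semicircular and free from a bounded self-adjoint $h_0$, and let $h=h_0+cv$ have law $\pi_h$. For $f\in C^1$,

$$\tau(vf(h))=c\iint\frac{f(r)-f(r')}{r-r'}\,\pi_h(dr)\,\pi_h(dr')$$

(Mingo and Speicher, 2017).

**(F4)** Gaussian Wick products satisfy the recursion in (F2), with the last term replaced by the sum of the contractions against all $e_l$. On Gaussian polynomials of bounded degree, all finite $L^q$ norms are equivalent (Janson, 1997).

**(F5)** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean, or from its median, by more than $r$ with probability at most $2e^{-r^2/(2L^2)}$. A centered process with increments that are sub-Gaussian at scale $L$ relative to a Gaussian process has expected supremum at most $CL$ times that of the Gaussian process (Vershynin, 2018, Chapters 5 and 8).

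## B PROOF OF LEMMA 1

**Existence.** Take a feasible pair, define $\theta_0,m,p,u$ as in the lemma, and put $Q=\theta_0+\mathbb E|t|$. We have

$$|m|\le\|\xi\|_\infty\mathbb E|t|,\qquad \|t-\Pi t\|_2\le u\le2\theta_0,\qquad p\,\mathbb E|z|\le\mathbb E|t|+|m|+u.$$

Hence $\|t\|_2+\|\theta\|_2\le CQ$. For any $K$, this gives $p\le K\mathbb E|t|+CQ\|z\mathbf 1_{|z|>K}\|_2$. Since $\tau(sv)=0$,

$$\tau(s\theta)\ge\tau(s)\theta_0-\|s\|_2(|m|+p).$$

For large $K$ these bounds yield $Q\le C(\tau(s\theta)+\lambda\mathbb E|t|)$. The objective is thus at least $cQ-\log Q$, and its feasible sublevel sets are bounded in $L^2$. It is convex and lower semicontinuous, so a minimizer exists.

**Optimality conditions.** The pairs $\theta=1+v/4$, $t=z+r\xi$, with $r\in\mathbb R$, show that the value stays finite under small perturbations of the three constraints. Lagrange multipliers $\nu\in\mathbb R$ and $\alpha_1,\alpha_2\ge0$ therefore exist.

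The only possible subgradient of $-\tau(\log\theta)$ is $-\theta^{-1}$. Indeed, this monotone graph is maximal, because $\theta\mapsto\theta-\theta^{-1}$ maps onto the self-adjoint part of $L^2(\tau)$. Every minimizer thus satisfies

$$\theta^{-1}-s=\alpha_1e-\nu x-\alpha_2v,\qquad \gamma:=\alpha_1z-\nu\xi-\alpha_2e'\in\lambda\,\partial|t|. \tag{7}$$

Here $e\perp1,x,v$ and $e'\perp\xi,z$. They are the normalized residuals $\theta-\Pi\theta$ and $t-\Pi t$ whenever those are nonzero.

**The multipliers are positive.** Suppose $\alpha_1=0$, and let $\bar t=\mathbb E[t\mid\xi]$. Then $t$ minimizes

$$\lambda\mathbb E|t|+\nu\mathbb E[t\xi]+\alpha_2\|t-\Pi t\|_2,$$

and replacing $t$ by $\bar t$ increases none of the three terms. If $\alpha_2>0$, equality in the last term forces $t=\bar t+pz$. If $\alpha_2=0$, then (7) makes $\theta$ free from $v$, so $u=0$ and again $t=\Pi t=\bar t+pz$. Equality in the first term now forces $p=0$, hence $\theta=\Pi\theta$.

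By (7), $s$ and therefore $w$ then belong to the von Neumann algebra generated by $x,v$. This is impossible, since $w$ is nonconstant and free from them. So $\alpha_1>0$. As $\gamma$ is bounded and $z$ is not, (7) also gives $\alpha_2>0$. Both inequalities in (3) are consequently tight.

**The residuals are nonzero.** If $p=u=0$, then $\theta=\theta_0+mx$. Pairing the first equation of (7) with $v$ gives $\alpha_2=0$, a contradiction.

If $u>0$, put $\kappa=\alpha_2/u$. By (7), $t$ is a soft threshold of a linear form whose $z$-coefficient is $p+\alpha_1/\kappa>0$. Thus $p>0$.

If $p>0$, put $b=\alpha_1/p$. By (7), $\theta=\varphi_b(b\Pi\theta+\nu x+\alpha_2v-s)$, and (F3) gives $u>0$.

Hence $p,u>0$, and the two formulas just obtained are (4) and (5). Equation (7) becomes

$$\theta^{-1}-s=b(\theta-\Pi\theta)-\nu x-\kappa uv,\qquad\gamma=bpz-\nu\xi-\kappa(t-\Pi t)=\kappa(y-t). \tag{8}$$

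**Uniqueness and (6).** By (5), every minimizing $\theta$ is bounded with bounded inverse. Strict convexity of $-\tau(\log\theta)$ on such operators makes $\theta$ unique. It determines $m,p,u$, then $b,\nu,\kappa$ by (8), and then $t$ by (4).

Gaussian integration by parts gives $p=\sigma\chi$, so $\chi=\kappa/(b+\kappa)$. The divided difference of $\varphi_b$ between points where it takes the values $r,r'$ is $rr'/(1+brr')$. Thus (F3) gives

$$u=(b+\kappa)u\iint\frac{rr'}{1+brr'}\,\pi(dr)\,\pi(dr'),$$

which is the remaining identity in (6). □

## C PROOF OF THEOREM 1

### C.1 Series–parallel calculus

Let $g^0,g^1$ be independent symmetric matrices with zero diagonal and independent standard Gaussian entries above it. Put $G_c=g^c/\sqrt d$.

A *diagram* $\alpha$ is a finite loopless multigraph whose edges have color $0$ or $1$. It has a left root and a right root, which may coincide, and no other vertex is isolated. If it has $n$ vertices, define

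$$M_\alpha=d^{-(n-1)/2}\sum_{\phi}\ \prod_{\{i,j\},\,c}\mathrm{He}_{k_c(i,j)}\big(g^c_{\phi(i)\phi(j)}\big)\ e_{\phi(\mathrm{left})}e_{\phi(\mathrm{right})}^\top.$$

The sum is over injective labelings $\phi$ of the vertices by $\{1,\dots,d\}$. The number $k_c(i,j)$ counts edges of color $c$ between $i$ and $j$, and $\mathrm{He}_k$ is the monic Hermite polynomial. By orthogonality, $d^{-1}\mathbb E\langle M_\alpha,M_\beta\rangle$ tends to the number $\langle\alpha,\beta\rangle$ of isomorphisms from $\alpha$ to $\beta$. Isomorphisms act on vertices and edges, and preserve colors and each root.

A diagram is *admissible* if all its degrees are even, except that distinct roots have odd degree. Its roots are then connected. We define two admissible families recursively.

- A *letter* is a single edge, or a parallel composition of an odd number, at least three, of branches.
- A *branch* is a single edge, or a series composition of at least two letters.

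By induction, every vertex of a letter or branch lies on a simple path between the roots. No vertex separates the roots of a letter. The non-root vertices of a series branch induce a connected graph.

Call a sequence of matrices *negligible* if it is a combination of finitely many admissible $M_\alpha$ with coefficients tending to zero. Let $\alpha^\top$ be $\alpha$ with its roots exchanged, and put $Z_\alpha=\sqrt d\,(M_\alpha)_{12}$.

**Lemma 2.** *(a) A product of two admissible $M_\alpha$ is a combination of finitely many admissible ones, with bounded coefficients.*

*(b) For letters $\alpha,\beta_1,\dots,\beta_r$, up to a negligible term,*

$$M_\alpha M_{\beta_1\cdots\beta_r}=M_{\alpha\beta_1\cdots\beta_r}+\langle\alpha^\top,\beta_1\rangle M_{\beta_2\cdots\beta_r}.$$

*Juxtaposition denotes series composition, and the empty word gives $I$.*

*(c) For branches $\alpha,\beta_1,\dots,\beta_r$ and their parallel composition $\beta=\beta_1\parallel\cdots\parallel\beta_r$, up to an error tending to zero in $L^2$,*

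$$Z_\alpha Z_\beta=Z_{\alpha\parallel\beta}+\sum_l\langle\alpha,\beta_l\rangle Z_{\beta\setminus\beta_l}.$$

*The empty parallel composition gives $1$.*

*Proof.* Expand $M_\alpha M_\beta$, and group pairs of labelings by their coincidences. The right root of $\alpha$ and the left root of $\beta$ form a shared vertex $k$. Suppose there are $j$ further shared vertices.

The Hermite product formula sums over partial matchings between coinciding edges of $\alpha$ and $\beta$ of the same color, and removes the matched edges. Suppose $i$ non-root vertices of the product become isolated. Deleting them gives a factor $(1+o(1))d^i$. The resulting term is

$$(1+o(1))\,d^{(i-j)/2}M_\omega$$

for a diagram $\omega$, which is admissible by parity.

Only shared vertices can be deleted, and all neighbors of a deleted vertex are shared. If all $j+1$ shared vertices were deleted, following a path in $\alpha$ from $k$ would show that the left root is deleted. This is impossible. Thus $i\le j$, which proves (a).

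For (b), a term survives only if exactly one shared vertex $o$ is retained. Suppose $o=k$. Any other shared vertex has a path to the left root of $\alpha$ avoiding $k$, which gives the same contradiction. So $j=0$, and we obtain the series composition.

Suppose $o\ne k$. The component of $k$ in $\alpha-o$ is entirely deleted, so it omits the left root. As $\alpha$ is a letter, $o$ is that root, and the component is all of $\alpha-o$. The component of $k$ in $\beta-o$ is also deleted, so it omits the right root of $\beta$. The matching is therefore an isomorphism from $\alpha^\top$ to a prefix $\beta_1\cdots\beta_l$. No vertex separates the roots of $\alpha$, so $l=1$. Each such isomorphism contributes $M_{\beta_2\cdots\beta_r}$.

For (c), both roots are shared. If $j$ other vertices are shared and $i$ are deleted, the factor is again $d^{(i-j)/2}$. In a surviving term, all shared non-root vertices are thus deleted. If $\alpha$ is an edge, it is either unmatched or matched to an edge $\beta_l$. If $\alpha$ is a series branch, its non-root vertices are connected. Then either none of them is shared, or $\alpha$ is matched isomorphically to one $\beta_l$. □

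We now introduce two closed spaces for $[\![\cdot]\!]$, each generated by the finite combinations of $M_\alpha$ that are symmetric matrices.

- For $\mathcal S$, $\alpha$ ranges over the series branches and the edge of color $1$.
- For $\mathcal P$, $\alpha$ ranges over the parallel letters and the edge of color $0$.

These families are disjoint, so $\mathcal S$ and $\mathcal P$ are orthogonal Hilbert spaces. To apply a function *entrywise* to matrices, we apply it to their off-diagonal entries multiplied by $\sqrt d$, divide the result by $\sqrt d$, and set the diagonal to zero.

**Lemma 3.** *(a) Consider the semicircular system indexed by $\mathcal P\oplus\mathbb RG_1$. There is a linear isometry $\iota$ from the $L^2$ closure of its real symmetric polynomials to matrix sequences. It sends $1$ to $I$, each generator to its index, and symmetric combinations of Wick words of length at least two into $\mathcal S$. Moreover, $\iota(f(h))\simeq f(\iota(h))$ for Lipschitz $f$, and $d^{-1}\operatorname{tr}\iota(h)\to\tau(h)$ in $L^2$.*

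*(b) Consider the isonormal Gaussian process indexed by $\mathcal S\oplus\mathbb RG_0$. There is a linear isometry $\jmath$ from its odd square-integrable functions to matrix sequences. It sends each generator to its index and the chaoses of order at least three into $\mathcal P$. It commutes with odd Lipschitz functions of finitely many arguments, applied entrywise. At a uniformly random off-diagonal position, the entries of $\sqrt d\,\jmath(F_1),\dots,\sqrt d\,\jmath(F_k)$ converge jointly in law to $F_1,\dots,F_k$.*

*Proof.* (a) Define $\iota$ by substitution on polynomials in finite symmetric combinations of letters. By Lemma 2(a), negligible terms remain negligible under multiplication. Lemma 2(b) is the recursion (F2), and matrices of nonempty words have zero diagonal. Hence Wick words correspond to series compositions, and normalized traces converge to $\tau$. In particular, $\iota$ is isometric and extends to the closure.

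For a polynomial $h$, the expected spectral law of $\iota(h)$ converges in moments to the compactly supported law of $h$. For every polynomial $q$, it follows that

$$[\![f(\iota(h))-q(\iota(h))]\!]=\|f(h)-q(h)\|_2.$$

Letting $q$ approximate $f$ proves the commutation for such $h$. It extends to the closure by (F1).

(b) By Lemma 2(c) and (F4), the variables $Z_\alpha$ of branches converge in moments to Gaussians with covariance $\langle\alpha,\beta\rangle$. Their Wick products correspond to parallel compositions. All off-diagonal positions have the same law, so entrywise substitution is isometric on odd polynomials. The other claims follow by polynomial approximation in the Gaussian $L^2$ space, as in (a). □

### C.2 An approximate solution

Call a matrix sequence *regular* if it is a $[\![\cdot]\!]$-limit of permutation-equivariant functions of $(g^0,g^1)$, each $O(d^{-1/2})$-Lipschitz into the Frobenius norm. Regularity is preserved by limits, linear combinations, and Lipschitz spectral or entrywise maps.

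**The data.** Write $\xi$ as a bounded odd function of a standard Gaussian, and realize $A_{ij}$ as this function of $g^0_{ij}$. Then $X:=A/\sqrt d\simeq\jmath(\xi)$ is a regular unit vector of $\mathcal P$.

We have $S=(\Theta^\star)^{-1/2}W(\Theta^\star)^{-1/2}$, where $W$ is a white Wishart matrix independent of $A$. Truncating the spectra of $\Theta^\star$ and $W$ outside their limiting ranges changes nothing w.h.p. We make this truncation from now on, so all three factors are bounded.

By orthogonal invariance, we may couple $W$ with a Gaussian orthogonal ensemble matrix that has the same ordered eigenvectors. Let $G_1$ be the off-diagonal part of the latter. Its diagonal has seminorm zero. Let $w$ be the image of the generator indexed by $G_1$ under the increasing map from the semicircle law to the Marchenko–Pastur law.

Approximate this map in $L^2$ by bounded Lipschitz functions. Convergence of the empirical quantiles then shows that $W\simeq\iota(w)$ and that $W$ is regular. A product $BB'B$ can be built from linear combinations and squares, and squaring is Lipschitz on bounded ranges. Hence $S$ is regular and $S\simeq\iota(s)$, where $x$ is the generator indexed by $X$.

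**Proposition 1.** *There is a regular unit vector $R\in\mathcal S$ with the following property. Put*

$$y_{ij}=\mu A_{ij}+\sigma\sqrt d\,R_{ij},\qquad t_{ij}=\mathrm{ST}_{\lambda/\kappa}(y_{ij}),\qquad\gamma_{ij}=\kappa(y_{ij}-t_{ij}).$$

*Let $T$ and $\Gamma$ have zero diagonals and off-diagonal entries $t_{ij}/\sqrt d$ and $\gamma_{ij}/\sqrt d$. For a suitable generator $v$, there is $\Theta^\circ\simeq\iota(\theta)$, with spectrum in $[\|\theta^{-1}\|^{-1},\|\theta\|]$, such that*

$$\Theta^\circ\simeq\theta_0I+T,\qquad E:=(\Theta^\circ)^{-1}-S-\Gamma\simeq0. \tag{9}$$

*Proof.* A unit vector $R\in\mathcal S$ indexes a standard Gaussian $z$ independent of $\xi$. Define $t$ by (4), and set

$$\mathcal F(R)=\jmath(t-m\xi-pz)/u.$$

The function $t-m\xi-pz$ depends only on $z$ and the generator indexed by $G_0$. It is orthogonal to $z$ and $\xi$, and has norm $u$. By Lemma 3(b), $\mathcal F(R)$ is a unit vector of $\mathcal P$ orthogonal to $X$.

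Conversely, such a vector $V$ indexes a standard semicircular $v$ free from $w$ and $x$. Define $\theta$ by (5), and set

$$\mathcal G(V)=\iota(\theta-\theta_0-mx-uv)/p.$$

Expand $\theta$ in Wick words in the three generators indexed by $G_1,X,V$. We have subtracted its components along $1,x,v$. By Lemma 3(a), $\mathcal G(V)$ is a unit vector of $\mathcal S$.

We claim that $\mathcal G\circ\mathcal F$ is a contraction. Let $\Delta$ denote differences between two inputs. Since $\mathcal S\perp\mathcal P$,

$$\mathbb E[\Delta t\,\Delta z]=p\|\Delta z\|_2^2,\qquad\tau(\Delta\theta\,\Delta v)=u\|\Delta v\|_2^2.$$

The function $t$ is increasing and $\sigma$-Lipschitz in $z$, so $\|\Delta t\|_2^2\le\sigma p\|\Delta z\|_2^2$. Therefore

$$\|\Delta t-p\Delta z\|_2^2\le p(\sigma-p)\|\Delta z\|_2^2=\frac b\kappa\,p^2\|\Delta z\|_2^2.$$

On a fixed compact interval containing the spectrum of $\ell-s$, the slope of $\varphi_b$ is at most $\varrho/b$ for some $\varrho<1$. By (F1), $\|\Delta\theta\|_2^2\le\varrho(1+\kappa/b)u^2\|\Delta v\|_2^2$. Therefore

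$$\|\Delta\theta-u\Delta v\|_2^2\le\varrho\,\frac\kappa b\,u^2\|\Delta v\|_2^2.$$

Thus $\mathcal G\circ\mathcal F$ is $\sqrt\varrho$-Lipschitz on the unit sphere of $\mathcal S$. Its iterates from $G_1$ are regular by the commutation rules of Lemma 3. They converge to a regular fixed point $R$. With $V=\mathcal F(R)$, the definitions and (8) give

$$\jmath(t)\simeq mX+pR+uV\simeq\iota(\theta-\theta_0),$$

$$\jmath(\gamma)\simeq bpR-\nu X-\kappa uV\simeq\iota(\theta^{-1}-s).$$

Obtain $\Theta^\circ$ by clipping the spectrum of $\iota(\theta)$. Lemma 3 now yields (9). □

### C.3 The optimal value

Since $|\Gamma_{ij}|\le\lambda/\sqrt d$, we have

$$U(\Theta)\ge-\log\det\Theta+\langle(\Theta^\circ)^{-1}-E,\Theta\rangle.$$

For $0\le\eta<1/\|\theta\|$, put $L_\eta=d+\log\det((\Theta^\circ)^{-1}-\eta I)$. Minimizing the terms that do not involve $E$ gives

$$U(\Theta)-\eta\operatorname{tr}\Theta\ge L_\eta-\|E\|_F\|\Theta\|_F. \tag{10}$$

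Also $\langle\Gamma,T\rangle=\lambda\|T\|_1/\sqrt d$, so (9) gives

$$U(\Theta^\circ)=L_0+o(d). \tag{11}$$

We cannot use (10) directly at $\hat\Theta$, because we have no bound $\|\hat\Theta\|_F=O(\sqrt d)$. The next lemma lets us avoid such a bound.

**Lemma 4.** *Fix $L,h>0$ and $\varepsilon\in(0,1)$. Let the symmetric matrix $B$ be an $(L/\sqrt d)$-Lipschitz function of a standard Gaussian vector. Suppose its law is invariant under conjugation by signed permutations, and $\|B\|_F^2\le\varepsilon h^2d$ w.h.p. Then w.h.p. $\max_i|B_{ii}|\le2\sqrt\varepsilon\,h$ and, for all $\Theta\succeq0$,*

$$\Big|\sum_{i\ne j}B_{ij}\Theta_{ij}\Big|\le CL\varepsilon^{1/5}\operatorname{tr}\Theta+\frac h{\sqrt d}\|\Theta\|_1,$$

*where $C$ is absolute.*

*Proof.* The row norms of $B$ have a common law. By (F5), they are all within $o(1)$ of its median. So w.h.p. each squared row norm is at most $2\varepsilon h^2$. Call this event $\Omega$. It implies the diagonal bound.

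Let $H$ be the off-diagonal part of $B$, soft-thresholded at $h/\sqrt d$. It suffices to show that $\|H\|\le CL\varepsilon^{1/5}$ w.h.p. On $\Omega$, each row of $H$ has at most $2\varepsilon d$ nonzero entries.

Put $K=\varepsilon^{-1/4}$. Call a vector in the unit ball *flat* if its entries are at most $K/\sqrt d$ in absolute value. Call it *sparse* if it has at most $d/K^2$ nonzero entries. Every vector in the unit ball is a sum of one of each kind.

Fix $q,q'$ in the unit ball. The function $q^\top Hq'$ is $(L/\sqrt d)$-Lipschitz. If $q'$ is flat, its restriction to $\Omega$ is $(2K\sqrt\varepsilon\,L/\sqrt d)$-Lipschitz, because two values of $H$ differ in at most $4\varepsilon d$ places per row. Extend this restriction to the whole Gaussian space with the same constant.

Sign and permutation invariance give

$$\mathbb E[(q^\top Hq')^2\mathbf 1_\Omega]\le2\,\mathbb E[H_{12}^2\mathbf 1_\Omega]=O(1/d).$$

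The medians of these functions and of their extensions are therefore $o(1)$, uniformly in $q,q'$.

Choose internal $1/20$-nets $\mathcal N_0,\mathcal N_1,\mathcal N_2$ of the unit ball, the flat vectors and the sparse vectors. Their logarithmic sizes are at most $Cd$, $Cd$ and $CdK^{-2}\log(eK)$. Splitting both arguments of the bilinear form gives

$$\|H\|\le2\max_{\mathcal N_0\times\mathcal N_1}|q^\top Hq'|+\max_{\mathcal N_2\times\mathcal N_2}|q^\top Hq'|+\tfrac3{10}\|H\|.$$

By (F5) and a union bound, w.h.p.

$$\|H\|\le CL\Big(K\sqrt\varepsilon+K^{-1}\sqrt{\log(eK)}\Big)\le C'L\varepsilon^{1/5}.\qquad\square$$

For any $\varepsilon_1>0$, there is a bounded matrix $\tilde S$ that meets the Lipschitz and invariance hypotheses of Lemma 4 and satisfies $\|\tilde S-S\|\le\varepsilon_1$ w.h.p. To construct it, replace the function defining $\xi$ by a bounded odd Lipschitz function that is close in $L^2$. The Bai–Yin theorem bounds the resulting change of $A/\sqrt d$ in operator norm. The truncated $W$ is an $O(d^{-1/2})$-Lipschitz function of the underlying Gaussian samples. The constant $L$ may depend on $\varepsilon_1$.

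Apply Lemma 4 to $\tilde S$ with $\varepsilon_1=1/24$ and $h$ large. Since $\min_iS_{ii}\ge1/3$ w.h.p., we get

$$\langle S,\Theta\rangle\ge\tfrac16\operatorname{tr}\Theta-h\|\Theta\|_1/\sqrt d.$$

As $S\succeq0$, there is a constant $\eta_0\in(0,1/(4\|\theta\|))$ such that w.h.p.

$$\langle S,\Theta\rangle+\frac\lambda{\sqrt d}\|\Theta\|_1\ge2\eta_0\operatorname{tr}\Theta\qquad\text{for all }\Theta\succeq0. \tag{12}$$

By (2), the left side equals $d$ at $\hat\Theta$. Hence w.h.p.

$$\operatorname{tr}\hat\Theta+\|\hat\Theta\|_1/\sqrt d\le Cd. \tag{13}$$

**Proposition 2.** *For each $\eta\in[0,\eta_0]$, we have $U(\hat\Theta)-\eta\operatorname{tr}\hat\Theta\ge L_\eta-o(d)$.*

*Proof.* Fix $\varepsilon_1\in(0,\eta_0]$ and a corresponding $\tilde S$. Let $\tilde U$ be (1) with $S$ replaced by $\tilde S-\eta I$. For $\rho>0$, let $\Theta_\rho$ minimize $\tilde U+\frac\rho2\|\cdot\|_F^2$. Pairing its optimality condition with $\Theta_\rho$ gives

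$$\rho\|\Theta_\rho\|_F^2+\langle\tilde S-\eta I,\Theta_\rho\rangle+\frac\lambda{\sqrt d}\|\Theta_\rho\|_1=d.$$

By (12), $\|\Theta_\rho\|_F^2\le d/\rho$ w.h.p.

Strong convexity makes $B=\rho\Theta_\rho$ a $1$-Lipschitz function of $\tilde S$, *whatever the value of $\rho$*. This function is equivariant under signed permutations, and $\|B\|_F^2\le\rho d$ w.h.p. Apply Lemma 4 with $h=\rho^{1/4}$ and $\varepsilon=\rho^{1/2}$. By (13), a sufficiently small fixed $\rho$ gives $\langle B,\hat\Theta\rangle\le\varepsilon_1d$ w.h.p.

Since $-B$ is a subgradient of $\tilde U$ at $\Theta_\rho$, and $\langle B,\Theta_\rho\rangle\ge0$,

$$\tilde U(\hat\Theta)\ge\tilde U(\Theta_\rho)-\varepsilon_1d\ge U(\Theta_\rho)-(\eta+\varepsilon_1)\operatorname{tr}\Theta_\rho-\varepsilon_1d\ge L_{\eta+\varepsilon_1}-\varepsilon_1d-o(d).$$

The last step is (10). By (13), the left side is at most $U(\hat\Theta)-\eta\operatorname{tr}\hat\Theta+C\varepsilon_1d$. Also $L_{\eta+\varepsilon_1}\ge L_\eta-C\varepsilon_1d$. Let $\varepsilon_1\to0$. □

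### C.4 From the value to the estimator

Proposition 2 and (11) give $U(\hat\Theta)=L_0+o(d)=U(\Theta^\circ)+o(d)$. Let $r_i$ be the eigenvalues of $Q=(\Theta^\circ)^{1/2}\hat\Theta^{-1}(\Theta^\circ)^{1/2}$. By (2),

$$U(\Theta^\circ)-U(\hat\Theta)=\sum_i(r_i-1-\log r_i)+\Big(\frac\lambda{\sqrt d}\|\Theta^\circ\|_1-\langle\hat\Gamma,\Theta^\circ\rangle\Big). \tag{14}$$

Both terms are nonnegative, so both are $o(d)$. In particular, $\sum_i|r_i-1|$ and $\sum_i|\log r_i|$ are $o(d)$.

Proposition 2 with $\eta>0$ gives $\operatorname{tr}\hat\Theta\le\operatorname{tr}\Theta^\circ+C\eta d+o(d)$. As $\eta$ is arbitrary, $\operatorname{tr}\hat\Theta\le\operatorname{tr}\Theta^\circ+o(d)$. Write $\hat\Theta-\Theta^\circ=P_+-P_-$, where

$$P_\pm=(\Theta^\circ)^{1/2}(Q^{-1}-I)_\pm(\Theta^\circ)^{1/2}.$$

Then $\operatorname{tr}P_-\le C\sum_i|r_i-1|=o(d)$, and the trace bound gives $\operatorname{tr}P_+=o(d)$. We conclude that

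$$\|\hat\Theta-\Theta^\circ\|_*+\|\hat\Theta^{-1}-(\Theta^\circ)^{-1}\|_*+|\log\det\hat\Theta-\log\det\Theta^\circ|=o(d). \tag{15}$$

**Proof of (ii) and (iii).** Lemma 3(a) gives the limits in (ii) for $\Theta^\circ$, using polarization for traces of products. Equation (15) transfers them to $\hat\Theta$.

For (iii), $\operatorname{tr}(\hat\Theta-KI)_+\le\|\hat\Theta-\Theta^\circ\|_*=o(d)$. Thus $\hat\Theta\wedge K-\Theta^\circ$ has bounded operator norm and nuclear norm $o(d)$. Its squared Frobenius norm is therefore $o(d)$. The limit in (iii) is

$$\|\theta-\theta^\star\|_2^2=(\theta_0-1)^2+(m-a)^2+u^2+p^2=(\theta_0-1)^2+\mathbb E(t-a\xi)^2.$$

For (i), a small nuclear norm is not enough, since a rank-one matrix of norm $\sqrt d$ can change every rescaled entry by a constant. We show that such a perturbation cannot avoid the support of $T$, or its complement.

**Lemma 5.** *Let $\psi$ be bounded and Lipschitz, and put $\psi_{ij}=\psi(A_{ij},y_{ij})-\mathbb E\psi(\xi,y)$. Then $\operatorname{avg}\psi_{ij}\to0$. Moreover, let $B=B_1+B_2$ be random, with $\|B_1\|_*=o(d)$ and $\|B_2\|_F=o(\sqrt d)$. Then*

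$$\operatorname{avg}\big[\psi_{ij}\min(\sqrt d\,|B_{ij}|,1)\big]\to0.$$

*No independence assumption is made on $B$.*

*Proof.* By Cauchy–Schwarz, we may discard $B_2$. By regularity, we may replace $X,R$ by equivariant Lipschitz approximations, at an arbitrarily small cost that is uniform in $B_1$.

The vector $(\psi_{ij})_{i<j}$ is then an $L$-Lipschitz function of a standard Gaussian vector, with $L$ independent of $d$. Its coordinates have a common mean, which is arbitrarily small by Lemma 3(b). Subtract this mean. The first claim follows from (F5).

For the second, let $g$ be a strictly upper triangular standard Gaussian matrix. The comparison in (F5) gives

$$\mathbb E\sup_{\|B_1\|_*\le\varepsilon d}\Big|\sum_{i<j}\psi_{ij}\min(\sqrt d\,|(B_1)_{ij}|,1)\Big|\le CL\sqrt d\ \mathbb E\sup_{\|B_1\|_*\le\varepsilon d}\langle g,B_1\rangle\le C'L\varepsilon d^2.$$

Let $d\to\infty$, then $\varepsilon\to0$, and finally let the approximation error tend to zero. □

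**Proof of (i).** Put $\hat t_{ij}=\sqrt d\,\hat\Theta_{ij}$ and $\hat\gamma_{ij}=\sqrt d\,\hat\Gamma_{ij}$. By (9), the bound on the second term of (14) gives

$$\operatorname{avg}\big[\lambda|t_{ij}|-\hat\gamma_{ij}t_{ij}\big]=\operatorname{avg}\big[|t_{ij}|\,|\hat\gamma_{ij}-\gamma_{ij}|\big]\to0.$$

Apply Lemma 5 with $\psi=\min(|t|,1)$ and $B=\hat\Gamma-\Gamma$, as (9) and (15) permit. Since $\mathbb E\psi>0$ and both $\hat\gamma_{ij},\gamma_{ij}$ are bounded,

$$\operatorname{avg}|\hat\gamma_{ij}-\gamma_{ij}|\to0. \tag{16}$$

Next take $\psi=(\lambda/\kappa-|y|)_+$. If $|y_{ij}|<\lambda/\kappa$ and $\hat t_{ij}\ne0$, then $|\hat\gamma_{ij}|=\lambda$ while $|\gamma_{ij}|=\kappa|y_{ij}|$. Hence

$$(\lambda/\kappa-|y_{ij}|)_+\,\mathbf 1\{\hat t_{ij}\ne t_{ij}\}\le|\hat\gamma_{ij}-\gamma_{ij}|/\kappa. \tag{17}$$

Lemma 5 with $B=\hat\Theta-\theta_0I-T$ now gives

$$\operatorname{avg}\min(|\hat t_{ij}-t_{ij}|,1)\to0. \tag{18}$$

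Fix $\varepsilon>0$. By (16) and (17), only $o(d^2)$ pairs with $|y_{ij}|\le\lambda/\kappa-\varepsilon$ are selected. By (18), only $o(d^2)$ pairs with $|y_{ij}|\ge\lambda/\kappa+\varepsilon$ are unselected. The law of $y$ has no atoms, so the supports of $\hat\Theta$ and $T$ differ on $o(d^2)$ pairs. Together with (16), (18) and the first claim of Lemma 5, this proves (i). □

## D PROOF OF THEOREM 2

We work along sequences with $\delta\to0$ and arbitrary $\lambda>0$. Put $\vartheta=\sqrt b\,\theta$, $Y=\ell/\sqrt b$ and $\varphi=\varphi_1$. By (5), $\vartheta=\varphi(Y-s/\sqrt b)$. The operator $Y$ is semicircular with mean $\bar\vartheta=\tau(\vartheta)>0$. Let $r$ be its standard deviation and $Z=\bar\vartheta+2r$ its upper edge.

Write $\vartheta(q)$ and $Y(q)$, $0<q<1$, for the decreasing quantile functions. The operator $s$ is positive, and its range projection has trace $\delta$. Interlacing gives

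$$\varphi(Y(q+\delta))\le\vartheta(q)\le\varphi(Y(q)),\qquad q<1-\delta. \tag{19}$$

Let $J=\int_\delta^1dq/\varphi(Y(q))$. Integrate the left inequality, using $\varphi(h)=h+1/\varphi(h)$. This gives $\bar\vartheta\ge\bar\vartheta-\int_0^\delta Y+J$. Together with (6), we obtain

$$J\le\delta Z,\qquad\chi\le2\delta+J^2. \tag{20}$$

**Step 1: $\chi\to0$.** Since $1/\varphi(h)\ge1/(1+h_+)$, (20) yields

$$Z^2\ge(1-o(1))/\delta. \tag{21}$$

Since $1/\varphi(h)\ge h_-$, it also yields $\tau(Y_-)\le\delta Z$. Every subsequential limit law of $Y/Z$ is therefore a nonnegative semicircle law with upper edge $1$, possibly a point mass at $1$. It has no atom at zero. By (19) and (21), $\vartheta\to\infty$ in measure, so (6) gives $\chi\to0$.

**Step 2: $r^2=o(1/\chi)$.** For $q,\delta\le1/8$, (19) gives $\vartheta(q)-\bar\vartheta\ge Y(1/4)-\bar\vartheta=cr$. Hence

$$r^2\le Cb\|\theta-\theta_0\|_2^2=Cb\,\mathbb Et^2.$$

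Put $H=\lambda/\kappa$. Since $\mathbb P(|\mu\xi+\sigma z|>H)\to0$ and the law of $\xi$ is fixed, we have $\sigma=o(H)$ and $|\mu|\,\|\xi\|_\infty\le(1+o(1))H$.

A Gaussian $G$ with mean $g$ and variance $\sigma^2$ satisfies $\mathbb EG_+^2\le C(g_++\sigma)\mathbb EG_+$. Applying this to both tails, conditionally on $\xi$, gives $\mathbb Et^2=o(H)\,\mathbb E|t|$. By (8),

$$\lambda\mathbb E|t|=\mathbb E[t\gamma]=bp^2-\nu m-\kappa u^2=1-\tau(s\theta)\le1. \tag{22}$$

Thus $r^2=o(b/\kappa)=o(1/\chi)$.

**Step 3: the upper bound.** We may assume $\chi\ge\delta$. Step 2 and (21) then give $r=o(Z)$, so $Y(q)=(1+o(1))Z$ uniformly in $q$. Hence $J\le(1+o(1))/Z$. Multiplying by $J\le\delta Z$ gives $J^2\le(1+o(1))\delta$. By (20), $\chi\le(3+o(1))\delta$.

**Step 4: the lower bound.** First fix $\delta<1$ and let $\lambda\to0$. By (8),

$$\|\theta^{-1}-s\|_2=\|\gamma\|_2\le\lambda,\qquad bp\le\lambda.$$

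As $s$ has a kernel, $\|\theta\|_2\to\infty$.

The ratio $p/\|\theta\|_2$ stays bounded away from zero. Otherwise a subsequence of $\theta/\|\theta\|_2$ would converge to a nonzero positive operator $k\in\operatorname{span}\{1,x,v\}$. By (22), $\tau(s\theta)\le1$, so $\tau(sk)=0$. This is impossible, since $k$ has no kernel.

It follows that $b\|\theta\|_2\to0$ and $b\to0$. The operator $\ell=b\theta-(\theta^{-1}-s)$ lies in $\operatorname{span}\{1,x,v\}$, so $\|\ell\|\to0$. Then (5) gives $b\|\theta\|\to0$.

The nonzero spectrum of $s$ is bounded away from zero. By (5), the lowest $\delta$ fraction of the spectrum of $\theta$ stays bounded. Thus, uniformly for $q>1-\delta$, both $\vartheta(q)$ and $\vartheta(q)\|\vartheta\|$ tend to zero.

The pairs involving these quantiles contribute $2\delta-\delta^2+o(1)$ to (6). Apply Jensen's inequality to the other pairs. For all sufficiently small $\lambda$, depending on $\delta$, we get

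$$\chi\ge2\delta-2\delta^2+\frac{(1-\delta)^2}{1+\bar\vartheta^2/(1-\delta)^2},\qquad\vartheta(q)\le1\ \text{ for }q>1-\delta. \tag{23}$$

Now let $\delta\to0$, with any such choice of $\lambda$. Since $\chi\ge\delta$, we again have $Y(q)=(1+o(1))Z$ uniformly. Integrating the right inequality of (19) gives

$$\bar\vartheta\le\int_0^{1-\delta}\Big(Y+\frac1{\varphi(Y)}\Big)dq+\delta\le\bar\vartheta-(1-o(1))\delta Z+\frac{1+o(1)}Z+\delta.$$

Hence $\bar\vartheta^2\le Z^2\le(1+o(1))/\delta$. By (23), $\chi\ge(3-o(1))\delta$. □

## E PROOF OF THEOREM 3

In Appendix B, replace $\theta^{-1}-s$ by $\theta^{-1}-\rho\theta-s$ in (7) and (8). The arguments for existence, positivity and uniqueness are unchanged. Solving (8) now gives $\theta=\varphi_{b+\rho}(\ell-s)$. Its divided difference is $rr'/(1+(b+\rho)rr')$, which yields the stated form of (6).

Proposition 1 holds with $\varrho=b/(b+\rho)$ and $E=(\Theta^\circ)^{-1}-\rho\Theta^\circ-S-\Gamma$. Let $U_\rho$ be the elastic net objective. Strong convexity replaces Appendix C.3: for every $\Theta\succ0$,

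$$U_\rho(\Theta)\ge U_\rho(\Theta^\circ)-o(d)-\|E\|_F\|\Theta-\Theta^\circ\|_F+\frac\rho2\|\Theta-\Theta^\circ\|_F^2,$$

where the $o(d)$ term does not depend on $\Theta$. Taking $\Theta=\hat\Theta$ gives

$$\|\hat\Theta-\Theta^\circ\|_F=o(\sqrt d),\qquad U_\rho(\Theta^\circ)-U_\rho(\hat\Theta)=o(d).$$

The first bound proves (iii) without a cap, and gives $\|\hat\Theta-\Theta^\circ\|_*=o(d)$.

Identity (14) gains the nonnegative term $\frac\rho2\|\hat\Theta-\Theta^\circ\|_F^2$, so its two original terms are still $o(d)$. Therefore (15) holds, and (ii) follows. Finally,

$$\hat\Gamma-\Gamma=\big(\hat\Theta^{-1}-(\Theta^\circ)^{-1}\big)+\big(E-\rho(\hat\Theta-\Theta^\circ)\big)$$

has the form required by Lemma 5, so the proof of (i) applies as written. □
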